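# A Superlinearly Convergent Smoothing Damped Newton Method for Analytic Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Newton methods for mathematical programs with equilibrium constraints (MPEC) can solve each smoothed subproblem quickly, but the subproblems may degenerate as the smoothing parameter vanishes. We show that for real analytic data this does not prevent superlinear convergence of the whole method. We propose a deterministic smoothing damped Newton method that uses only first and second derivatives. Suppose its inner iterates are bounded, as they are when the objective is bounded below and the variables have bounds. Then, in exact arithmetic and after a finite initial phase, one variant converges R-quadratically with one matrix factorization per iteration. A second variant converges with R-order greater than one and solves one linear system per iteration. These rates need no constraint qualification, second-order condition, strict complementarity or error bound. The limit is stationary for the constraint violation, and it is C-stationary if it is feasible and satisfies MPEC-LICQ. Every strict local minimizer attracts the method locally, even if it has no multipliers. Finally, we prove that no deterministic method using derivatives of bounded order can guarantee a problem-independent order greater than one per evaluation, even with two variables.

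## 1. Introduction

Mathematical programs with equilibrium constraints are the usual single-level form of bilevel problems, including hyperparameter selection in machine learning. Their solutions are often degenerate, and degeneracy slows down Newton-type methods. We refer to [9, 17] for monographs. Below we review the work on convergence rates that is closest to ours.

Smoothing methods for MPEC were studied by Facchinei, Jiang and Qi [4] and by Fukushima and Pang [7], and were combined with penalization in [8]. Recently, Wang, Li and Zhang [23] proposed a smoothing damped Newton method (SDNM) for the MPEC arising from support vector classification (SVC). They show that accumulation points are C-stationary under MPEC-LICQ, and that each subproblem is solved at a quadratic rate under a second-order assumption. The smoothing parameter is reduced by a constant factor, and no rate is obtained for the MPEC itself.

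Superlinear rates for MPEC are known for SQP and interior methods under MPEC-LICQ, second-order sufficiency and further conditions [6, 14]. Stabilized methods and the LP-Newton method allow nonisolated solutions, but rely on local error bounds [3, 9]. Lee and Wright [13] treat degenerate problems under a Hölderian error bound.

A different line of work extrapolates along a path of regularized solutions, an idea that goes back to Fiacco and McCormick [10]. Fractional powers of the path parameter are used for degenerate linear complementarity problems [20] and for semidefinite optimization [1, 18]. For singular equations, Morgan, Sommese and Wampler [19] introduced the power series endgame, which fits a fractional power series to points on a homotopy path. Our extrapolation step is of this type. Karapetyants, Kolmogorov and Zapata [11] recently gave a superlinear endgame for polynomial systems of corank one. Deflation [15] restores quadratic convergence at isolated singular roots, using derivatives whose order depends on the singularity.

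Two observations emerge. (i) The known superlinear rates for MPEC require regularity at the solution. (ii) Smoothed subproblems are often regular for every positive smoothing parameter, as in [23], although this regularity is lost in the limit. It is therefore natural to ask whether a smoothing Newton method can converge superlinearly with no regularity at the limit. We answer this question for analytic data, in three parts.

Firstly, we construct a method whose whole sequence converges superlinearly whenever its inner iterates are bounded (Theorem 5.6). The limit may be nonisolated and the singularity may have any corank. One Newton step for each value of the smoothing parameter is eventually enough. The same acceleration applies to the KKT system of SDNM when its subproblems have regular solutions that can be computed (Corollary 5.8).

Secondly, we identify the limit (Theorem 4.3). In particular, the method converges to any strict local minimizer when started close to it with a small smoothing parameter, without a constraint qualification (Theorem 5.7).

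Thirdly, we show that the order per evaluation must depend on the problem. For every $\theta>1$, each deterministic method using derivatives of bounded order has R-order at most $\theta$ on some analytic MPEC in two variables (Theorem 6.1).

Section 2 states the problem and gives examples. Section 3 presents the method. Section 4 relates the stationary points of the subproblems to the MPEC. Section 5 constructs the fast steps and proves convergence. Section 6 proves the lower bound, and Section 7 concludes.

**Notations.** Vector norms are Euclidean, $\mathcal I$ is the identity matrix, and $[m]=\{1,\dots,m\}$. A sequence $v_k$ converges to $v^*$ with *R-order* $\theta>1$ if $\|v_k-v^*\|\le c\rho^{\theta^k}$ for some $c>0$ and $\rho\in(0,1)$. The case $\theta=2$ is R-quadratic convergence. A zero of a square system is *regular* if the Jacobian there is nonsingular. All computations are in exact real arithmetic.

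## 2. Degenerate MPEC: Motivating Examples

We consider
$$
\min_{v\in\mathbb R^n} f(v)\quad\text{s.t.}\quad G(v)\ge0,\quad H(v)\ge0,\quad G(v)^\top H(v)=0. \tag{MPEC}
$$
**Throughout the paper, $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$ are real analytic.** Taking $H_i\equiv0$ gives the inequality $G_i\ge0$, and taking $H_i\equiv1$ gives the equation $G_i=0$. Thus (MPEC) includes all analytic nonlinear programs.

In the SVC model of [16, 23], the data are affine and $f$ counts misclassified validation points. Wherever no validation margin vanishes, $f$ is locally constant along the curve of feasible points. Such local minimizers are not isolated, so second-order sufficiency fails. If the width of a Gaussian kernel is also tuned, the data become nonlinear but remain analytic in the logarithm of the width. Our results are mainly of interest for nonlinear data, since an affine MPEC reduces to a linear program once its active sets are known.

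Nonlinear data allow worse degeneracy. In the problem
$$
\min\ v_1\quad\text{s.t.}\quad 0\le v_1^3-v_2\ \perp\ v_2\ge0, \tag{1}
$$
the origin is the unique minimizer. Both constraint gradients there are orthogonal to $\nabla f$, so no multipliers exist. Our results cover (1).

For a feasible $v^*$, let $I_{+0}$, $I_{0+}$ and $I_{00}$ be the sets of indices with $G_i>0=H_i$, with $G_i=0<H_i$, and with $G_i=H_i=0$, respectively.

**Definition 2.1.** MPEC-LICQ holds at $v^*$ if the vectors $\nabla G_i(v^*)$, $i\in I_{0+}\cup I_{00}$, and $\nabla H_i(v^*)$, $i\in I_{+0}\cup I_{00}$, are linearly independent. The point $v^*$ is C-stationary if $\nabla f(v^*)$ is a linear combination of these vectors in which, for each $i\in I_{00}$, the coefficients of $\nabla G_i(v^*)$ and $\nabla H_i(v^*)$ have a nonnegative product.

We end this section with standard facts on globally subanalytic sets and maps, which we call *definable*.

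**Proposition 2.2** ([21, 22]).

- (a) Semialgebraic maps, and restrictions of analytic maps to closed balls, are definable. So is every set or map obtained from definable ones by a first-order formula, including derivatives and finite-valued suprema.
- (b) A definable map on $(0,\bar\epsilon)$ is given near $0$ by a convergent Puiseux series $\sum_{j\ge j_0}c_j\epsilon^{j/q}$, with integers $j_0$ and $q\ge1$.
- (c) If a definable subset of $\mathbb R^d\times(0,1)$ has discrete fibers over $(0,1)$, then over some $(0,\bar\epsilon)$ it is a finite union of graphs of definable maps.
- (d) Every point in the closure of a definable set is the limit of a definable $C^1$ curve in that set. Every definable family of nonempty sets has a definable selection.
- (e) For a definable family of maps $\gamma_\epsilon:T_\epsilon\to\mathbb R^n$ with $T_\epsilon\subseteq\mathbb R$, there is $M$ with the following property. Each $T_\epsilon$ splits into at most $M$ points and open intervals, and on each interval $\gamma_\epsilon$ is $C^1$ with monotone coordinates.
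- (f) A definable subset of $\mathbb R^n$ has measure zero if and only if it has dimension less than $n$, and it is then nowhere dense. If all fibers of a definable surjection have dimension $e$, then the dimension of its domain is that of its image plus $e$.

## 3. Solution Method

As in [23], we use the smoothed Fischer–Burmeister function $\phi_\epsilon(a,b)=a+b-\sqrt{a^2+b^2+\epsilon^2}$. Put
$$
\Phi_\epsilon(v)=\big(\phi_\epsilon(G_i(v),H_i(v))\big)_{i\in[m]},\qquad \psi_\epsilon(v)=\tfrac12\|\Phi_\epsilon(v)\|^2 .
$$
A point is feasible exactly when $\psi_0(v)=0$. Since $|\partial_\epsilon\phi_\epsilon|\le1$, we have
$$
\|\Phi_\epsilon(v)-\Phi_{\epsilon'}(v)\|\le\sqrt m\,|\epsilon-\epsilon'|. \tag{2}
$$
The gradient $\nabla\psi_\epsilon(v)$ is continuous on $\mathbb R^n\times[0,\infty)$. Indeed, $\phi$ has bounded derivatives and vanishes at its only nonsmooth point $a=b=\epsilon=0$.

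For a general MPEC, the equation $\Phi_\epsilon(v)=0$ may have no solution. We therefore penalize it, and we add a small linear term that will make the subproblems regular:
$$
\min_{v\in\mathbb R^n}\ P_{\epsilon,\omega}(v):=f(v)+\frac1\epsilon\psi_\epsilon(v)+\epsilon\,\omega^\top v. \tag{P$_\epsilon$}
$$

The fast steps need two positive integers $q,b$ and a suitable $\omega$. These are unknown, so the method tries candidates and tests the outcome. Fix a sequence $(q_t,b_t,\omega_t)$ that lists every triple of positive integers $q,b$ and rational $\omega$ with $\|\omega\|\le1$, each infinitely often.

> **Algorithm 1. Smoothing method with extrapolation**
>
> Choose $v^{\rm init}\in\mathbb R^n$, $\epsilon_0\in(0,1/3)$ and $\kappa\in(0,1)$. For $t=0,1,\dots$, put $\epsilon_t=\kappa^t\epsilon_0$ and do the following.
>
> 1. Apply Algorithm 2 to $P=P_{\epsilon_t,\omega_t}$, starting from $v^{t-1}$ (from $v^{\rm init}$ if $t=0$). Stop at a point $v^t$ with $\|\nabla P(v^t)\|\le\epsilon_t^{\,t+1}$.
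> 2. Run the trial in Algorithm 3 from $(v^t,\epsilon_t)$ with parameters $(q_t,b_t,\omega_t)$. If it fails, discard its iterates and go to stage $t+1$.

> **Algorithm 2. Damped Newton method for (P$_\epsilon$)**
>
> Repeat the following steps.
>
> 1. Take the smallest $\tau\ge0$ such that $\nabla^2P(v)+\tau\mathcal I\succeq|\log\epsilon|\,\|\nabla P(v)\|\,\mathcal I$. Solve $(\nabla^2P(v)+\tau\mathcal I)d=-\nabla P(v)$.
> 2. Replace $v$ by $v+\alpha d$, where $\alpha\in\{1,\frac12,\frac14,\dots\}$ is the largest value with $P(v+\alpha d)\le P(v)+\frac14\alpha\nabla P(v)^\top d$.

Algorithm 3 is given in Section 5. We will show that some trial never fails, and its iterates are then the output of the method.

We call the iterates of Algorithm 2, over all stages, the *inner iterates*. Each inner step decreases $P$ and has length at most $1/|\log\epsilon|$.

**Proposition 3.1.** Step 1 of Algorithm 1 terminates whenever its iterates are bounded. Suppose $f$ is bounded below and $\|\Phi_0(v)\|\ge c\|v\|-c'$ for some $c,c'>0$. Then the inner iterates are bounded for every starting point.

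*Proof.* Suppose a stage produces an infinite bounded sequence. Its gradients stay away from zero, so the matrices in Algorithm 2 have eigenvalues in a fixed compact subinterval of $(0,\infty)$. The line search then decreases $P$ by a fixed amount in each step. This is impossible on a bounded set.

For the second claim, put $E_t=1+\epsilon_t(f-\inf f)+\psi_{\epsilon_t}$. By (2), there are $c_1,c_2$ independent of $t$ such that
$$
1+\|v\|^2\le c_1E_t(v),\qquad E_t(v)\le(1+c_2\epsilon_{t-1})E_{t-1}(v).
$$
Up to an additive constant, $\epsilon_tP_{\epsilon_t,\omega_t}$ equals $E_t+\epsilon_t^2\omega_t^\top v$. This function is coercive, so Step 1 terminates in every stage. By descent, each inner iterate $v$ of stage $t\ge1$ satisfies
$$
(1-c_1\epsilon_t^2)E_t(v)\le(1+c_1\epsilon_t^2)(1+c_2\epsilon_{t-1})E_{t-1}(v^{t-1}).
$$
Since $\sum\epsilon_t<\infty$, these values of $E_t$ are bounded. ∎

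The condition on $\Phi_0$ holds if the constraints include finite bounds on all variables, because $\phi_0(a,0)=2\min(a,0)$. The condition on $f$ can be arranged by replacing $f$ with $e^f$.

## 4. Stationary Points of (P$_\epsilon$) and (MPEC)

Before studying the rate, we determine what the limit can be. Let
$$
\Sigma=\{(v,\epsilon):\ 0<\epsilon<1,\ \|\nabla P_{\epsilon,0}(v)\|\le2\epsilon\}.
$$
This set contains every pair with $\|\nabla P_{\epsilon,\omega}(v)\|\le\epsilon$ for some $\|\omega\|\le1$. We call $v^*$ a *smoothing limit* if $(v^*,0)$ lies in the closure of $\Sigma$.

**Lemma 4.1.** If $(v_k,\epsilon_k)\in\Sigma$ tends to $(v^*,0)$ and $v^*$ is feasible, then $\psi_{\epsilon_k}(v_k)/\epsilon_k\to0$.

*Proof.* Otherwise Proposition 2.2(d) gives $c>0$ and a definable curve $(v(\epsilon),\epsilon)\in\Sigma$ such that $v(\epsilon)\to v^*$ and $y(\epsilon):=\psi_\epsilon(v(\epsilon))\ge c\epsilon$. Along this curve $\nabla\psi_\epsilon=\epsilon(\nabla P_{\epsilon,0}-\nabla f)=O(\epsilon)$. Also $\epsilon v'(\epsilon)\to0$, because $v(\epsilon)$ is a bounded Puiseux series. Hence
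$$
|y'(\epsilon)|\le\|\nabla\psi_\epsilon\|\,\|v'(\epsilon)\|+\sqrt m\,\|\Phi_\epsilon(v(\epsilon))\|\to0 .
$$
Since $y(\epsilon)\to0$, this gives $y(\epsilon)=o(\epsilon)$, a contradiction. ∎

The next lemma uses a standard length argument for definable curves; compare [12].

**Lemma 4.2.** The function $f$ takes finitely many values on the feasible smoothing limits in the interior of any closed ball $K$.

*Proof.* Let $T_\epsilon=\{P_{\epsilon,0}(v):v\in K,\ (v,\epsilon)\in\Sigma\}$. For $y\in T_\epsilon$, select definably such a point $v=\gamma_\epsilon(y)$ with value $y$. Split $T_\epsilon$ into at most $M$ pieces by Proposition 2.2(e). On each interval,
$$
1=\nabla P_{\epsilon,0}^\top\gamma_\epsilon'\le2\epsilon\|\gamma_\epsilon'\|,
$$
and the curve $\gamma_\epsilon$ has length at most $n\operatorname{diam}K$. So each piece has length $O(\epsilon)$.

By Proposition 2.2(d) and Lemma 4.1, every feasible smoothing limit $v^*$ inside $K$ satisfies $\operatorname{dist}(f(v^*),T_\epsilon)\to0$ as $\epsilon\to0$. At most $M$ distinct numbers can have this property. ∎

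**Theorem 4.3.**

- (i) Every smoothing limit $v^*$ satisfies $\nabla\psi_0(v^*)=0$. It is feasible if $v=(x,y)$, $G(v)=y$, and $\partial H/\partial y$ is everywhere a $P_0$-matrix.
- (ii) A feasible smoothing limit at which MPEC-LICQ holds is C-stationary.
- (iii) Every local minimizer $\bar v$ of (MPEC) has a neighborhood in which all smoothing limits are local minimizers with value $f(\bar v)$.

*Proof.* Let $(v_k,\epsilon_k)\in\Sigma$ tend to $(v^*,0)$.

(i) We have $\nabla\psi_{\epsilon_k}(v_k)=O(\epsilon_k)$, so $\nabla\psi_0(v^*)=0$. For a $P_0$ complementarity problem, every stationary point of the Fischer–Burmeister merit function is a solution [5]. We apply this with $x$ fixed.

(ii) We follow the argument of [23, Theorem 3.1]. With $\lambda^k=-\Phi_{\epsilon_k}(v_k)/\epsilon_k$,
$$
\nabla f(v_k)-\sum_{i=1}^m\lambda_i^k\big(w_i^G\nabla G_i(v_k)+w_i^H\nabla H_i(v_k)\big)\to0, \tag{3}
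$$
where $w_i^G,w_i^H>0$ are the partial derivatives of $\phi_{\epsilon_k}$. The vector in parentheses tends to $\nabla H_i(v^*)$ for $i\in I_{+0}$, and to $\nabla G_i(v^*)$ for $i\in I_{0+}$. For $i\in I_{00}$, regard its two terms separately. All these vectors have linearly independent limits, so their coefficients in (3) converge. For $i\in I_{00}$, the two coefficients have product $(\lambda_i^k)^2w_i^Gw_i^H\ge0$.

(iii) Infeasible stationary points of $\psi_0$ cannot accumulate at $\bar v$. Otherwise they would contain a curve tending to $\bar v$, along which $\psi_0$ would be a positive constant. Thus all smoothing limits near $\bar v$ are feasible. By Lemma 4.2 and continuity of $f$, those close enough to $\bar v$ have value $f(\bar v)$. They are therefore local minimizers. ∎

The SVC model of [23] satisfies the condition in (i). There $\partial H/\partial y$ is block triangular, and its two diagonal blocks have positive semidefinite symmetric parts.

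## 5. Following the Smoothing Path

We treat two systems $F(r,\epsilon)=0$ together. The first is the one used in Algorithm 1:
$$
r=v,\qquad F(r,\epsilon)=\nabla P_{\epsilon,\omega}(v). \tag{4}
$$
The second is the KKT system of $\min\{f(v):\Phi_\epsilon(v)=0\}$, which is used in SDNM:
$$
r=(v,\lambda),\qquad F(r,\epsilon)=\big(\nabla f(v)-\Phi_\epsilon'(v)^\top\lambda,\ -\Phi_\epsilon(v)\big). \tag{5}
$$
Given $q$, we substitute $\epsilon=s^q$ and write $J(r,s)=\partial_rF(r,s^q)$.

### 5.1. Branches of regular zeros

The first lemma says that regularity can be lost only at a polynomial rate.

**Lemma 5.1.** Let $K\subset\mathbb R^n$ be a closed ball. There are integers $b\ge q\ge1$ and finitely many *branches* $R(s)$ with the following properties for all small $s>0$.

- (i) The regular zeros of $F(\cdot,s^q)$ with $v\in K$ are exactly the points $R(s)$.
- (ii) The function $s^bR(s)$ and the $v$-part of $R(s)$ extend analytically to $s=0$.
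- (iii) If $s\le\sigma\le2s$ and $\|r-R(s)\|\le1$, then
$$
\|J(R(s),s)^{-1}\|,\quad\|R'(\sigma)\|,\quad\|J(r,\sigma)\|,\quad\|D_{(r,\sigma)}J(r,\sigma)\|\ \le\ s^{-b}.
$$

*Proof.* The regular zeros with $v\in K$ form a definable set. For each $\epsilon$ they are isolated, by the inverse function theorem. By Proposition 2.2(c) and (b), they are given by finitely many Puiseux series. Let $q$ be a common denominator of the exponents. Then each $R(s)$ is a convergent Laurent series with finitely many negative powers, and its $v$-part is bounded. This proves (i), and (ii) for all large $b$.

The supremum of each quantity in (iii) over the stated compact set is a finite definable function of $s$. By Proposition 2.2(b), it is at most $s^{-b}$ for large $b$ and small $s$. ∎

For system (4), regularity need not be assumed.

**Lemma 5.2.** For every closed ball $K$ there is a rational $\omega$ with $\|\omega\|\le1$ and the following property. For every positive integer $M$ there is $M'$ such that, for small $\epsilon$, each $v\in K$ with $\|\nabla P_{\epsilon,\omega}(v)\|\le\epsilon^{M'}$ lies within $\epsilon^M$ of a regular zero of $\nabla P_{\epsilon,\omega}$ in $K$.

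*Proof.* Consider the definable set of pairs $(\omega,\epsilon)$ for which $\nabla P_{\epsilon,\omega}$ has a singular zero in $K$. For such a pair, $-\epsilon\omega$ is a critical value of $\nabla P_{\epsilon,0}$. By Sard's theorem, the fiber over each $\epsilon$ has measure zero. The set therefore has dimension at most $n$.

It follows that the vectors $\omega$ with an infinite fiber form a set of dimension less than $n$, which is nowhere dense. Choose a rational $\omega$ in the unit ball outside this set. Then all zeros in $K$ are regular for small $\epsilon$.

Now consider the points of $K$ at distance at least $\epsilon^M$ from all zeros in $K$. Let $\mu(\epsilon)$ be the minimum of $\|\nabla P_{\epsilon,\omega}\|$ over this compact set, with $\mu(\epsilon)=1$ if it is empty. The function $\mu$ is positive and definable. Hence $\mu(\epsilon)>\epsilon^{M'}$ for some $M'$ and all small $\epsilon$. ∎

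In the next two subsections, $q$, $b$ and a branch $R$ are as in Lemma 5.1, and $U(s)=s^bR(s)$. Constants in $O(\cdot)$ may depend on these objects, but not on $s$ or the iteration counter.

### 5.2. Extrapolation with one factorization

Given a point $r$ and a parameter $s$, define a function $\widehat R_{r,s}$ as follows.

1. Factorize $J_0=J(r,s)$. Put $p=26b$ and $\sigma_j=s+js^{5b}$ for $j\in[p]$.
2. For each $j$, start from $y=r$ and apply $y\leftarrow y-J_0^{-1}F(y,\sigma_j^q)$ exactly $6p$ times. Call the result $y_j$.
3. Let $\Pi$ be the polynomial of degree less than $p$ with $\Pi(\sigma_j)=\sigma_j^by_j$. Put $\widehat R_{r,s}(x)=x^{-b}\Pi(x)$.

The nodes are close enough for one Jacobian to serve all of them.

**Lemma 5.3.** If $s$ is small and $\|r-R(s)\|\le s^{4b}$, then $\widehat R_{r,s}$ is well defined and
$$
\|\widehat R_{r,s}(x)-R(x)\|\le x^{11b}\qquad\text{for }s^2\le x\le s .
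$$

*Proof.* The nodes lie in $[s,2s]$. By Lemma 5.1(iii), $\|R(\sigma_j)-R(s)\|\le ps^{4b}$. Thus $r$ lies in the ball of radius $(p+1)s^{4b}$ about $R(\sigma_j)$. For $y$ in this ball, both $J_0$ and $J(y,\sigma_j)$ differ from $J(R(s),s)$ by $O(s^{3b})$. Therefore
$$
\|J_0^{-1}\|\le2s^{-b},\qquad\|\mathcal I-J_0^{-1}J(y,\sigma_j)\|=O(s^{2b})\le s^b .
$$
The map in Step 2 fixes $R(\sigma_j)$ and contracts this ball by the factor $s^b$. Hence $\|y_j-R(\sigma_j)\|\le s^{6pb}$.

On $[0,s]$, each Lagrange basis polynomial is bounded by $(2s/s^{5b})^{p-1}\le s^{-5pb}$. The errors in the $y_j$ therefore change $\Pi$ by at most $ps^{pb}$. Since $U$ is analytic at $0$, its exact interpolant has error $O(s^p)$ on $[0,s]$. For $s^2\le x\le s$ we obtain
$$
\|\Pi(x)-U(x)\|=O(s^{26b})=O(x^{13b}).
$$
Dividing by $x^b$ gives $O(x^{12b})$, which is at most $x^{11b}$ for small $s$. ∎

### 5.3. Extrapolation with one Newton step

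We next extrapolate from past iterates. Put
$$
\ell=12b,\qquad\theta=1+\frac1{2\ell},\qquad s_k=s_0^{\theta^k}.
$$
Given $r_{k-\ell+1},\dots,r_k$, let $\Pi_k$ be the polynomial of degree less than $\ell$ with $\Pi_k(s_i)=s_i^br_i$ at these indices. Define
$$
\hat r=s_{k+1}^{-b}\Pi_k(s_{k+1}),\qquad r_{k+1}=\hat r-J(\hat r,s_{k+1})^{-1}F(\hat r,s_{k+1}^q). \tag{6}
$$
Old iterates are much less accurate than new ones, and they are never refined. The next lemma shows that their interpolation weights are small enough to compensate.

**Lemma 5.4.** Let $s_0$ be small. If $\|r_i-R(s_i)\|\le s_i^{11b}$ for $k-\ell<i\le k$, then (6) is well defined and the same bound holds for $i=k+1$.

*Proof.* Write $x=s_{k+1}$ and $\sigma_j=s_{k+1-j}=x^{\theta^{-j}}$ for $j\in[\ell]$. For small $s_0$, each of $x,\sigma_1,\dots,\sigma_{\ell-1}$ is at most half of its successor. We use
$$
\sum_{i=1}^j\theta^{-i}=2\ell(1-\theta^{-j}),\qquad\theta^j\ge1+\frac j{2\ell}.
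$$
Since $\theta^\ell\ge3/2$, the exact interpolant of $U$ has error $O(\sigma_1\cdots\sigma_\ell)=O(x^{2\ell/3})$ at $x$.

The value used at $\sigma_j$ differs from $U(\sigma_j)$ by at most $\sigma_j^\ell$. Its weight satisfies
$$
\prod_{i\ne j}\left|\frac{x-\sigma_i}{\sigma_j-\sigma_i}\right|\le2^\ell\prod_{i<j}\frac{\sigma_i}{\sigma_j}.
$$
It therefore contributes an error of at most $2^\ell x^{e_j}$, where
$$
e_j=\sum_{i\le j}\theta^{-i}+(\ell-j)\theta^{-j}=2\ell-(\ell+j)\theta^{-j}\ge2\ell\Big(1-\frac{\ell+j}{2\ell+j}\Big)\ge\frac{2\ell}3 .
$$
As $2\ell/3=8b$, we conclude that $\|\hat r-R(x)\|=O(x^{7b})$.

Lemma 5.1(iii) now gives $\|J(\hat r,x)^{-1}\|\le2x^{-b}$. The usual estimate for a Newton step yields
$$
\|r_{k+1}-R(x)\|\le2x^{-2b}\|\hat r-R(x)\|^2=O(x^{12b})\le x^{11b}.\qquad∎
$$

### 5.4. Convergence of the method

We can now state the trial. One of its two variants is fixed for the whole run of Algorithm 1. We write $v_k$ for the $v$-part of $r_k$.

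> **Algorithm 3. Trial from $(r_0,\epsilon)$**
>
> Put $s_0=\epsilon^{1/q}$ and $s_k=s_0^{\theta^k}$.
>
> *Variant A.* Take $\theta=2$ and $r_{k+1}=\widehat R_{r_k,s_k}(s_{k+1})$ for $k\ge0$.
>
> *Variant B.* Take $\ell=12b$ and $\theta=1+1/(2\ell)$. Put $r_k=\widehat R_{r_0,s_0}(s_k)$ for $k\in[\ell]$, and continue with (6).
>
> The trial *fails* as soon as a required matrix is singular or a new iterate violates one of the tests
> $$
> \|F(r_{k+1},s_{k+1}^q)\|\le s_{k+1}^q,\qquad\|v_{k+1}-v_k\|\le\frac{\sqrt{s_k}}{|\log s_k^q|}. \tag{7}
> $$

**Proposition 5.5.** Let $q,b,R$ be as in Lemma 5.1. If $s_0$ is small and $\|r_0-R(s_0)\|\le s_0^{4b}$, then neither variant ever fails.

*Proof.* In Variant B we have $\theta^\ell<2$, so $s_1,\dots,s_\ell\in[s_0^2,s_0]$. Induction with Lemmas 5.3 and 5.4 shows that, in both variants, all steps are defined and $\|r_k-R(s_k)\|\le s_k^{11b}$ for $k\ge1$.

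By Lemma 5.1(iii), $\|F(r_k,s_k^q)\|\le s_k^{10b}\le s_k^q$ for $k\ge1$. By Lemma 5.1(ii), $\|v_{k+1}-v_k\|=O(s_k)$ for $k\ge0$. Thus (7) always holds when $s_0$ is small. ∎

We now prove the main result.

**Theorem 5.6.** Let $f,G,H$ be real analytic, and suppose the inner iterates of Algorithm 1 are bounded, as under Proposition 3.1. Then, after finitely many operations, the algorithm enters a trial that never fails. The iterates of this trial converge to a smoothing limit $v^*$, at the following rates.

- (A) Variant A converges R-quadratically. Each iteration evaluates and factorizes one Hessian. Its numbers of gradient evaluations and back-substitutions are constant along the trial.
- (B) Variant B converges with some R-order $\theta>1$. After the first $\ell$ iterates, each iteration evaluates one Hessian and two gradients, and solves one linear system.

In both cases $\|v_k-v^*\|\le\delta$ is reached after $O(\log\log(1/\delta))$ evaluations and linear solves in total. The constants, including $\theta$ in (B), depend on the problem and the input of the algorithm.

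*Proof.* Suppose every trial fails. Let $K$ be a closed ball containing the inner iterates. Choose $\omega$ by Lemma 5.2, and then choose $q,b$ by Lemma 5.1 for system (4).

Infinitely many stages $t$ use the triple $(q,b,\omega)$, and in these stages $\|\nabla P_{\epsilon_t,\omega}(v^t)\|\le\epsilon_t^{t+1}$. Apply Lemma 5.2 with $M=4b$. For large such $t$, the point $v^t$ lies within $\epsilon_t^{4b}\le s_0^{4b}$ of $R(s_0)$ for one of the finitely many branches. By Proposition 5.5 that trial never fails, a contradiction.

So some trial never fails. Its parameters need not be the ones just chosen, but the tests (7) suffice for the conclusion. The second test shows that $v_k$ converges to a point $v^*$, with
$$
\|v_k-v^*\|\le\sum_{j\ge k}\sqrt{s_j}\le c\,(\sqrt{s_0})^{\theta^k}.
$$
The first test gives $(v_k,s_k^q)\in\Sigma$, so $v^*$ is a smoothing limit. The operation counts follow from Algorithm 3. ∎

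Theorem 4.3 describes the limit $v^*$. Near a strict local minimizer, no assumption other than analyticity is needed.

**Theorem 5.7.** Let $\bar v$ be a strict local minimizer of (MPEC), and fix $\kappa$. If $\epsilon_0$ is small enough and $\|v^{\rm init}-\bar v\|\le\epsilon_0$, then the inner iterates are bounded and Theorem 5.6 holds with $v^*=\bar v$.

*Proof.* By Theorem 4.3(iii), we can choose a closed ball $K$ of radius $2\rho$ about $\bar v$ with two properties. It contains no smoothing limit other than $\bar v$, and every other feasible point in it has a larger objective value.

By compactness, there is $\eta>0$ such that, for small $\epsilon$ and all $\|\omega\|\le1$,
$$
P_{\epsilon,\omega}(v)\ge f(\bar v)+2\eta\qquad\text{whenever }\rho\le\|v-\bar v\|\le2\rho. \tag{8}
$$
By the choice of $K$ and Lemma 4.1,
$$
\|v-\bar v\|+\psi_\epsilon(v)/\epsilon\to0\quad\text{as }\epsilon\to0,\ \text{uniformly over }v\in K\text{ with }(v,\epsilon)\in\Sigma. \tag{9}
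$$

Let $\epsilon_0$ be small. We claim that each stage starts at distance less than $\rho$ from $\bar v$, with $P\le f(\bar v)+\eta$. This holds for $t=0$, since $\psi_{\epsilon_0}(v^{\rm init})=O(\epsilon_0^2)$. Suppose it holds for stage $t$. The inner steps decrease $P$ and are shorter than $\rho$, so by (8) the iterates stay within distance $\rho$ of $\bar v$. Then (9) applies to $(v^t,\epsilon_t)$. Together with (2), it gives the claim for stage $t+1$.

Accepted trial steps are also shorter than $\rho$, and they end in $\Sigma$. By (9) and induction, the accepted trial iterates stay within distance $\rho$ of $\bar v$. Thus $v^*\in K$, and so $v^*=\bar v$. ∎

The acceleration also applies to the subproblems of SDNM, even when their multipliers are unbounded as $\epsilon\to0$.

**Corollary 5.8.** Use system (5) in Algorithm 1. Replace Step 1 by any solver that returns a point $r^t$ within $\epsilon_t^{t+1}$ of a regular zero of $F(\cdot,\epsilon_t)$, and suppose the points $v^t$ are bounded. Then some trial never fails. Its iterates $v_k$ converge at the rates in Theorem 5.6 to a feasible point, which is C-stationary if MPEC-LICQ holds there.

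*Proof.* Repeat the proof of Theorem 5.6 with a ball $K$ containing the $v$-parts of these regular zeros. The assumption on the solver replaces Lemma 5.2. The first test in (7) gives feasibility of the limit and relation (3). The proof of Theorem 4.3(ii) then applies. ∎

For the SVC model, the required regularity is provided by [23, Theorem 5.7] under the second-order assumption of that paper. No uniformity in $\epsilon$ is needed.

## 6. A Lower Bound on the Order of Convergence

In Theorem 5.6, the work per iteration of Variant A and the order of Variant B depend on the problem. For one analytic equation $h=0$ in one unknown, such dependence can be avoided. Schröder's iteration, which is Newton's method applied to $h/h'$, converges quadratically at a root of any multiplicity. We show that it cannot be avoided with two unknowns.

Fix an integer $d\ge1$. A *query* at a point returns all partial derivatives of $f,G,H$ of order less than $d$ at that point. A *method* chooses each query as a function of the previous answers, and reports an estimate $z^k$ as a function of the first $k$ answers. No restriction is placed on its computation or memory.

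**Theorem 6.1.** Let $\theta>1$, and let a countable family of methods be given. There is an analytic MPEC in two variables, with $f=0$, bounds on the variables and a unique feasible point $v^*$, on which every method in the family satisfies
$$
\|z^k-v^*\|\ge2^{-\theta^k}\qquad\text{for infinitely many }k.
$$

The family may contain a given algorithm with every rational choice of starting point and parameters. So the theorem also applies to methods that converge only locally.

The proof perturbs the problem without changing earlier answers, as in the classical order bounds of [2]. The additional idea is to hide the solution on an unknown curve. A query near the solution reveals little unless it is extremely close to that curve, and getting so close takes many queries.

*Proof.* **Step 1: the problems.** For a real power series in $(x,y)$, put $\|g\|=\sum|g_{ij}|2^{i+j}$. This norm is complete and submultiplicative. It bounds $g$ and its first partial derivatives on the complex unit polydisc. Consider
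$$
h_1=u(x,y),\qquad h_2=u(x,y)\,g(x,y)+w(y)^N,
$$
where
$$
\|u-x\|,\ \|g\|,\ \|w-y\|\le\tfrac14. \tag{10}
$$
On $[-1,1]^2$, both $w'$ and $\partial_xu$ lie in $[\frac34,\frac54]$. So $h_1=h_2=0$ has exactly one solution there. It lies in $[-\frac14,\frac14]^2$, and its $y$-coordinate is the zero $a$ of $w$.

Our MPEC has the constraints $h_i(\sin v_1,\sin v_2)=0$ and $-1\le v_i\le1$, for $i=1,2$. The answer to a query at $v$ is determined by $v$ and the derivatives of $h_1,h_2$ of order less than $d$ at $(\sin v_1,\sin v_2)$. Since the sine is 1-Lipschitz, we may treat queries and estimates as points of $[-1,1]^2$. A function *vanishes to order $d$* at a point if all its derivatives of order less than $d$ vanish there.

For a positive integer $L$, define
$$
A=1+dL(L+1),\qquad M=A+1+dL(A+L+4),
$$
$$
B_j=A+2+d\sum_{i<j}(B_i+1)\quad(j\in[L]),\qquad N=dL(B_L+1)+3 .
$$
Since $M$ is a polynomial in $L$, we can fix $L$ with $M<\theta^L$.

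We answer queries in phases of length $L$. At the start of a phase we have polynomials $u,g,w$ that satisfy (10) and agree with all previous answers. We also have a number $\rho>0$ and a polynomial $W(y)$ such that
$$
\|W\|\le1,\qquad|W(a)|\ge2\rho,\qquad W\text{ vanishes to order }d\text{ at all previous queries}. \tag{11}
$$
Initially $u=x$, $g=0$, $w=y$, $W=1$, and $\rho=\rho_0$ is sufficiently small in terms of $d$ and $L$. A phase will change each of $u,g,w$ by at most $L\rho$ in norm, and will replace $\rho$ by $\rho^M$. The total change is then at most $2L\rho_0\le1/4$, so (10) is preserved.

**Step 2: answering the queries.** Call the $j$-th query $(x_j,y_j)$ of the phase *far* if $|y_j-a|\ge\rho^j$, and *near* otherwise.

At a far query, answer with the current functions and multiply $W$ by $((y-y_j)/3)^d$. This keeps $\|W\|\le1$. After $j$ queries,
$$
|W(y)|\ge\rho^A\qquad\text{for }|y-a|\le\rho^{j+1}. \tag{12}
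$$
Indeed, at such $y$ the initial $W$ has modulus at least $\rho$, and each new factor has modulus at least $\rho^{d(L+1)}$.

At a near query, we ensure that the value $u_j=u(x_j,y_j)$ satisfies
$$
|u_j|\ge\rho^{B_j}. \tag{13}
$$
If this fails for the current $u$, then before answering we replace $u$ by
$$
u+\rho\,W\prod_{i}\Big(\frac{u-u_i}{4}\Big)^d,
$$
where $i$ runs over the earlier near queries of this phase. The added term has norm at most $\rho$. It vanishes to order $d$ at every earlier query, so no earlier answer changes.

At the new query, the old $u$ satisfies $|u-u_i|\ge\rho^{B_i}-\rho^{B_j}\ge4\rho^{B_i+1}$. By (12), the added term has modulus at least $\rho^{B_j-1}\ge2\rho^{B_j}$ there. Hence (13) holds for the new $u$.

**Step 3: moving the solution.** After $L$ queries, consider $w_\tau=w+\tau W$ for $0\le\tau\le\rho^{L+2}$. By (12), its zero $a_\tau$ satisfies
$$
\tfrac45\tau\rho^A\le|a_\tau-a|\le\tfrac43\tau\le\rho^{L+1}.
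$$
Thus $a_\tau$ sweeps an interval of length at least $\frac45\rho^{A+L+2}$. Put $\delta=\rho^{A+L+3}$. Choose $\tau$ so that $a_\tau$ is at distance at least $\delta$ from $y_1,\dots,y_L$ and from the $y$-coordinate of the current estimate.

**Step 4: hiding the move.** Replacing $w$ by $w_\tau$ adds $WD$ to $h_2$, where
$$
D=\tau\sum_{i=0}^{N-1}w_\tau^{\,i}\,w^{N-1-i}.
$$
This can change only the answers at the near queries of this phase. We cancel its effect there by changing $g$. Below, $c$ denotes constants that depend only on $d$ and $L$.

Let $\widetilde D(y)$ be the Hermite interpolant of $D$ at the near points $y_j$, each counted $d$ times, with $\widetilde D=0$ if there are none. On the complex circle $|y-a|=2\rho$ we have $|w|,|w_\tau|\le3\rho$, so $|D|\le c\rho^{N-1}$. All nodes lie within $\rho$ of $a$. By Cauchy's formula, the divided differences of order $i$ are at most $c\rho^{N-1-i}$ in modulus. Newton's form of the interpolant gives
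$$
\|\widetilde D\|\le c\rho^{N-1-dL}.
$$
Next define
$$
E=\frac1u\Big(1-\prod_{j\ \rm near}\big(1-u/u_j\big)^d\Big).
$$
This is a polynomial in $u$, and (13) gives $\|E\|\le c\rho^{-dLB_L}$.

Replace $w$ by $w_\tau$ and $g$ by $g-W\widetilde DE$. By the choice of $N$, the change in $g$ has norm at most $c\rho^2\le\rho$. The total change in $h_2$ is
$$
W\big[(D-\widetilde D)+\widetilde D\,(1-uE)\big].
$$
The bracket vanishes to order $d$ at the near queries, and $W$ does so at all other queries. Hence every answer is preserved.

Finally, multiply $W$ by $((y-y_j)/3)^d$ for each near query. By (12) and the choice of $\tau$,
$$
|W(a_\tau)|\ge\rho^A(\delta/3)^{dL}\ge2\rho^M .
$$
So (11) holds for the next phase, with $\rho^M$ in place of $\rho$.

**Step 5: the limit problem.** The polynomials $u,g,w$ converge in norm. Their limits are analytic on the open polydisc of radius $2$, satisfy (10), and agree with every answer.

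After a phase with parameter $\rho$, all later phases together move the zero of $w$ by at most $2\rho^M$. On the limit problem, the estimate reported at the end of that phase therefore has error at least $\delta-2\rho^M\ge\rho^M$.

It remains to assign phases to methods. List the methods so that each occurs infinitely often. When a method's turn begins, with current parameter $\rho$, continue it for $i$ consecutive phases. It has then made $k\ge iL$ queries, and its error is at least $\rho^{M^i}$. Since $M<\theta^L$, we can choose $i$ so large that $\rho^{M^i}\ge2^{-\theta^k}$. This proves the theorem. ∎

Theorem 5.7 applies to each of these problems, because the unique feasible point is a strict local minimizer. Thus some order greater than one is attainable on each of them, while no such order is attainable on all of them. In particular, no deterministic method of the above kind converges quadratically on all of them with a problem-independent number of evaluations per iteration.

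## 7. Conclusion

We have shown that a smoothing damped Newton method can converge superlinearly on an analytic MPEC without regularity at the limit, provided its inner iterates are bounded. One factorization per iteration gives R-quadratic convergence, and one linear system per iteration gives an R-order greater than one. Every strict local minimizer can be computed at these rates from nearby starting points. For deterministic methods using derivatives of bounded order, the order per evaluation necessarily depends on the problem.

These results are asymptotic and assume exact arithmetic. We have not bounded the length of the initial phase, optimized the constants or tested the method numerically. A practical version would need to estimate $q$ and $b$ from the iterates and to control rounding errors in the extrapolation.
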